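\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A short convergence proof for the adaptive linearized alternating
direction multiplier method with a relaxation step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang's adaptive linearized alternating direction multiplier method selects a
possibly indefinite proximal matrix by backtracking and then relaxes the step.
We give a short proof of its global convergence. In a suitable decreasing
sequence of norms, every iteration reduces the squared distance to each solution
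by a fixed multiple of the squared step, and convergence follows from this one
inequality. Like the original proof, ours uses an upper bound on the adaptive
parameter. We show that this bound is not automatic, that the theorem is false
without it, and that a cap in one step of the algorithm enforces it.
\end{abstract}

\noindent\textbf{Keywords:} adaptive linearized ADMM, relaxation step, Fej\'er
monotonicity, global convergence.

\section{Introduction}

We study the two-block convex program
\begin{equation}\label{problem}
\min\{f(x)+g(y)\mid Ax+By=b,\ x\in X,\ y\in Y\}.
\end{equation}
Here $f$ and $g$ are proper closed convex functions, the sets
$X\subseteq\R^{n_1}$ and $Y\subseteq\R^{n_2}$ are closed and convex,
$A\in\R^{m\times n_1}$, $0\ne B\in\R^{m\times n_2}$ and $b\in\R^m$. The
alternating direction multiplier method (ADMM) \cite{GM,GlM} minimizes
\[
L_\beta(x,y,\lambda)=f(x)+g(y)-\lambda^T(Ax+By-b)+\frac\beta2\|Ax+By-b\|^2,
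\qquad\beta>0,
\]
first in $x$ and then in $y$, and afterwards updates $\lambda$. Its linearized
form adds a proximal term that cancels $B^TB$ in the second minimization. With
$r=\|B^TB\|$ and $D_k=\beta(\tau_krI-B^TB)$, one step reads
\begin{equation}\label{scheme}
\left\{
\begin{aligned}
x^{k+1}&=\argmin_{x\in X}L_\beta(x,y^k,\lambda^k),\\
\hat y^k&=\argmin_{y\in Y}\Big\{L_\beta(x^{k+1},y,\lambda^k)
   +\tfrac12(y-y^k)^TD_k(y-y^k)\Big\},\\
\hat\lambda^k&=\lambda^k-\beta(Ax^{k+1}+B\hat y^k-b).
\end{aligned}
\right.
\end{equation}
He, Ma and Yuan \cite{HMY} showed that a constant $\tau_k>3/4$ suffices for
convergence, so $D_k$ may be indefinite. As in the relaxed proximal point
algorithm \cite{EB}, the step can be shortened or lengthened by setting
\begin{equation}\label{relax}
y^{k+1}=y^k+\sigma(\hat y^k-y^k),\qquad
\lambda^{k+1}=\lambda^k+\sigma(\hat\lambda^k-\lambda^k),\qquad\sigma\in(0,2).
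\end{equation}
Wang \cite{W} combined \eqref{scheme} and \eqref{relax} with an adaptive choice
of $\tau_k$, which we recall as Algorithm~1. Other adaptive primal-dual methods
are analyzed in \cite{Gold,MP,ALiA}.

The main result of \cite{W}, Theorem~3.3 there, is that the iterates converge to
a saddle point. Its proof writes the method as a prediction and a correction
using four block matrices. It then establishes an estimate with growth factors
$1+\xi_k$, argues that $\sum\xi_k<\infty$, and applies the Robbins--Siegmund
theorem. We replace all of this by Lemma~\ref{descent}. We measure the step from
$(y^k,\lambda^k)$ to $(\hat y^k,\hat\lambda^k)$, so that relaxation amounts to
expanding a square. We also use norms that decrease with $k$, so that the
estimate has no growth factor and the increases of $\tau_k$ need not be counted.

Our setting is the one in which the proof in \cite{W} is carried out. Three of
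its features are not visible in the statement of the theorem there.
\begin{enumerate}
\item[(i)] The sequence $\{\tau_k\}$ has an upper bound $\tau_{\max}$. This is
asserted as a property of the algorithm just before Theorem~3.1 of \cite{W}.
\item[(ii)] The coefficient of $I$ in $D_k$ is $\beta\tau_kr$. The factor $\beta$
appears throughout the analysis in \cite{W}, although the listing of the
algorithm omits it.
\item[(iii)] The matrix $A$ has full column rank. This is invoked in the proof of
Theorem~3.3 of \cite{W}.
\end{enumerate}
Section~\ref{examples} shows that the theorem is false if any one of these is
dropped. In particular, (i) is a hypothesis and does not follow from the
algorithm.

The tools we use are known. For $\sigma=1$, Wang's companion paper
\cite[Lemmas~3.3 and~3.4]{W2} also argues directly from monotonicity, but then
needs growth factors and the Robbins--Siegmund theorem. Our inequality
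\eqref{angle} is a relative error estimate in the spirit of Solodov and Svaiter
\cite{SS}. Malitsky and Pock \cite[Theorem~3]{MP} rescale a Lyapunov function to
handle a monotone ratio of step sizes, and suggest allowing summable deviations
as in \cite{HYW}. Their method has no relaxation step, and their Lyapunov
function contains an objective gap, which ours does not need. Division of a
metric by $\prod(1+\eta_j)$ appears in Combettes and V\~u
\cite[proof of Lemma~2.3]{CV}. The passage from a cluster point to a limit is the
classical Fej\'er argument. Our contribution is the resulting short proof,
together with the observation that (i) can fail.

Section~2 fixes the notation, Section~3 recalls the algorithm and proves its
convergence, Section~4 contains the examples, and Section~5 concludes.

\section{Preliminaries}

Throughout, $\|\cdot\|$ is the Euclidean norm or the associated operator norm,
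$w=(x,y,\lambda)$ and $v=(y,\lambda)$. We assume that $A$ has full column rank.
Both subproblems in \eqref{scheme} are then strongly convex for every $\tau_k>0$.

\subsection{Characterization of the solutions}

We absorb the sets $X$ and $Y$ by giving $f$ the value $+\infty$ outside $X$ and
$g$ the value $+\infty$ outside $Y$. By the definition of a subgradient, the
variational inequality for a saddle point $w^*$ of the Lagrangian of
\eqref{problem} says that
\begin{equation}\label{kkt}
A^T\lambda^*\in\partial f(x^*),\qquad B^T\lambda^*\in\partial g(y^*),\qquad
Ax^*+By^*=b.
\end{equation}
As in \cite{W}, the set $\Omega^*$ of such points is assumed to be nonempty.

We need three elementary facts about a proper closed convex function $\varphi$
\cite[Sections~23 and~24]{R}. If $z$ minimizes $\varphi+\psi$ with $\psi$ a convex
quadratic, then $-\nabla\psi(z)\in\partial\varphi(z)$. The subdifferential is
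monotone: $(a-a')^T(z-z')\ge0$ for $a\in\partial\varphi(z)$ and
$a'\in\partial\varphi(z')$. Finally, the graph of $\partial\varphi$ is closed.

\subsection{Some notation}

For the iterates \eqref{scheme}, write $\hat v^k=(\hat y^k,\hat\lambda^k)$ and
\[
h^k=\hat y^k-y^k,\qquad e^k=Ax^{k+1}+B\hat y^k-b,\qquad
\delta^k=\hat v^k-v^k=(h^k,-\beta e^k).
\]
Then \eqref{relax} becomes $v^{k+1}=v^k+\sigma\delta^k$. With
$\tilde\lambda^k=\hat\lambda^k+\beta Bh^k=\lambda^k-\beta(Ax^{k+1}+By^k-b)$, the
optimality conditions of the two subproblems are
\begin{equation}\label{opt}
A^T\tilde\lambda^k\in\partial f(x^{k+1}),\qquad
B^T\tilde\lambda^k-\beta\tau_kr\,h^k\in\partial g(\hat y^k).
\end{equation}

\subsection{Stopping criterion}

The algorithm monitors the residuals
\[
p^{k+1}=\|Ax^{k+1}+By^{k+1}-b\|,\qquad d^{k+1}=\|\beta A^TB(y^{k+1}-y^k)\|,
\]
and in practice it stops when both are below given tolerances. Statements about
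convergence refer to the infinite sequence obtained when this test is omitted.

\section{Algorithm and convergence analysis}

\subsection{The algorithm}

\noindent\textbf{Algorithm 1} (Wang \cite{W}).
\begin{description}
\item[Step 0.] Choose $\beta,\tau_0,\tau_{\min}>0$, $\sigma\in(0,2)$,
$\varepsilon\in(0,2-\sigma)$ and $\gamma,\rho,\Upsilon>1$. Choose nonnegative
summable sequences $\{\eta_k\}$ and $\{s_k\}$, a point $w^0$ and numbers
$p^0,d^0\ge0$. Put $k=0$.
\item[Step 1.] Compute $w^{k+1}$ from \eqref{scheme} and \eqref{relax}.
\item[Step 2.] Let $\Theta_1^k=(2-\sigma)\tau_kr\|y^{k+1}-y^k\|^2$ and
$\Theta_2^k=\varepsilon^{-1}\|B(y^{k+1}-y^k)\|^2$. Accept the step if
$\Theta_1^k>\Theta_2^k$ or $y^{k+1}=y^k$. Otherwise multiply $\tau_k$ by $\gamma$
and repeat Step~1.
\item[Step 3.] Put $t_{k+1}=\max\{\tau_k/(1+\eta_{k+1}),\tau_{\min}\}$ if
$\Theta_1^k-\Theta_2^k\ge\Upsilon\Theta_2^k$, and $t_{k+1}=\tau_k$ otherwise.
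\item[Step 4.] Put $\tau_{k+1}=\rho t_{k+1}$ if $p^{k+1}>(1+s_k)p^k$ or
$d^{k+1}>(1+s_k)d^k$, and $\tau_{k+1}=t_{k+1}$ otherwise. Increase $k$ by one and
go to Step~1.
\end{description}

Set $q=\sqrt{\varepsilon(2-\sigma)}$, so that $q<2-\sigma$. Since
$\|Bh\|^2\le r\|h\|^2$, Step~2 accepts whenever $\tau_k>1/q^2$, and the
backtracking is finite. From now on $\tau_k$ denotes the accepted value. The
proof uses Steps~2--4 only through the inequalities
\begin{equation}\label{rules}
\|Bh^k\|\le q\sqrt{\tau_kr}\,\|h^k\|,\qquad
(1+\eta_{k+1})\tau_{k+1}\ge\tau_k.
\end{equation}
The first is the acceptance test, because $y^{k+1}-y^k=\sigma h^k$. The second
follows from Step~3, because Step~4 and the subsequent backtracking leave
$\tau_{k+1}\ge t_{k+1}$.

\subsection{Global convergence analysis}

Let $\pi_k=\prod_{j=1}^k(1+\eta_j)$, with $\pi_0=1$. Define
\[
|v|_k^2=\frac{r}{\pi_k}\|y\|^2+\frac{1}{\beta^2\pi_k\tau_k}\|\lambda\|^2,
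\]
and let $\langle\cdot,\cdot\rangle_k$ be the corresponding inner product. Both
$\pi_k$ and, by \eqref{rules}, $\pi_k\tau_k$ are nondecreasing. Hence
$|v|_{k+1}\le|v|_k$ for every $v$.

\begin{lemma}\label{descent}
Let $\{w^k\}$ be generated by Algorithm~1. For all $w^*\in\Omega^*$ and $k\ge0$,
\begin{equation}\label{fejer}
|v^{k+1}-v^*|_{k+1}^2\le|v^k-v^*|_k^2-\sigma(2-\sigma-q)\,|\delta^k|_k^2.
\end{equation}
\end{lemma}

\begin{proof}
Apply the monotonicity of $\partial f$ and $\partial g$ to \eqref{opt} and
\eqref{kkt}, and add. Since $A(x^{k+1}-x^*)+B(\hat y^k-y^*)=e^k$, the result is
\[
\beta\tau_kr\,(\hat y^k-y^*)^Th^k\le(\tilde\lambda^k-\lambda^*)^Te^k
=(\hat\lambda^k-\lambda^*)^Te^k+\beta(Bh^k)^Te^k.
\]
Divide by $\beta\pi_k\tau_k$ and use the first inequality in \eqref{rules}:
\begin{equation}\label{angle}
\langle\hat v^k-v^*,\delta^k\rangle_k
\le\frac{(Bh^k)^Te^k}{\pi_k\tau_k}
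\le\frac q2\cdot\frac{\tau_kr\|h^k\|^2+\|e^k\|^2}{\pi_k\tau_k}
=\frac q2\,|\delta^k|_k^2.
\end{equation}
As $v^{k+1}=v^k+\sigma\delta^k$ and $\hat v^k=v^k+\delta^k$, expanding the square
gives
\[
|v^{k+1}-v^*|_k^2=|v^k-v^*|_k^2+2\sigma\langle\hat v^k-v^*,\delta^k\rangle_k
-\sigma(2-\sigma)|\delta^k|_k^2.
\]
Now insert \eqref{angle} and use $|\cdot|_{k+1}\le|\cdot|_k$.
\end{proof}

\begin{theorem}[{\cite[Theorem~3.3]{W}}]\label{main}
Let $\{w^k\}$ be generated by Algorithm~1, with $\{\tau_k\}$ bounded above. Then
$\{w^k\}$ converges to a point $w^\infty\in\Omega^*$.
\end{theorem}

\begin{proof}
The sequences $\tau_k$ and $\pi_k\le\exp(\sum_j\eta_j)$ are bounded. So there is
$c>0$ such that
\begin{equation}\label{equiv}
c\|v\|\le|v|_k\le|v|_0\qquad\text{for all $k$ and $v$.}
\end{equation}
Summing \eqref{fejer} for a fixed $w^*\in\Omega^*$ therefore shows that $\{v^k\}$
is bounded and that $\delta^k\to0$. Thus $e^k$, $h^k$, $\tau_kh^k$ and
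$\tilde\lambda^k-\lambda^k=\beta(Bh^k-e^k)$ all tend to zero.

Choose a subsequence along which $v^k\to v^\infty=(y^\infty,\lambda^\infty)$.
Along it we have $\hat y^k\to y^\infty$, $\tilde\lambda^k\to\lambda^\infty$ and
\begin{equation}\label{xlimit}
x^{k+1}=(A^TA)^{-1}A^T(b-B\hat y^k+e^k)\ \longrightarrow\
x^\infty:=(A^TA)^{-1}A^T(b-By^\infty).
\end{equation}
The graphs of $\partial f$ and $\partial g$ are closed, so \eqref{opt} and
$e^k\to0$ show that $w^\infty=(x^\infty,y^\infty,\lambda^\infty)$ satisfies
\eqref{kkt}. That is, $w^\infty\in\Omega^*$.

We may therefore take $w^*=w^\infty$ in \eqref{fejer}. The sequence
$|v^k-v^\infty|_k$ is nonincreasing, and by \eqref{equiv} it tends to zero along
the subsequence. Hence it tends to zero, and \eqref{equiv} gives
$v^k\to v^\infty$. Then \eqref{xlimit} also holds along the whole sequence.
\end{proof}

A cap in Step~4 makes the theorem unconditional.

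\begin{corollary}\label{cap}
Add to the input any number
$\tau_{\max}\ge\max\{\tau_0,\tau_{\min},\gamma/q^2\}$, and replace $\rho t_{k+1}$
in Step~4 by $\min\{\rho t_{k+1},\tau_{\max}\}$. Then $\{w^k\}$ converges to a
point of $\Omega^*$ from every starting point.
\end{corollary}

\begin{proof}
A value rejected in Step~2 is at most $1/q^2$, so no step takes the parameter
above $\tau_{\max}$. In particular $t_{k+1}\le\tau_{\max}$, and we still have
$\tau_{k+1}\ge t_{k+1}$. Thus \eqref{rules} holds and the preceding proofs apply.
\end{proof}

\begin{remark}
In \cite{W} the step in $y$ is controlled by the matrix
$T_{k+1}=(2-\sigma)\tau_krI-\varepsilon^{-1}B^TB$, which is treated as positive
definite. Step~2 only makes its quadratic form positive on the current step, and
with no uniform margin. The symmetric estimate \eqref{angle} avoids this
difficulty, since the margin $2-\sigma-q$ applies to both components of
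$\delta^k$.
\end{remark}

\section{Examples}\label{examples}

This section is not needed for the proof. It shows that conditions (i)--(iii) of
the introduction cannot be omitted. For (iii), take $A=0$, $f=0$ and $X=\R$. Then
every number solves the $x$-subproblem, so $\{x^k\}$ need not converge. In the
two remaining examples the variables are scalars, $A=B=1$, $b=0$ and
$\Omega^*=\{0\}$.

\begin{example}[The bound on $\tau_k$]
Consider $\min\{|y|\mid x+y=0\}$ with $X=Y=\R$. Take
\[
\beta=1,\quad\sigma=\tfrac32,\quad\varepsilon=\tfrac14,\quad\rho=\tfrac43,\quad
\tau_0=9,\quad\tau_{\min}=1,\quad w^0=(-2,2,\tfrac1{12}),\quad p^0=d^0=0.
\]
Let $\gamma,\Upsilon>1$ be arbitrary, and take any summable sequences with
$0\le\eta_k\le0.01$ and $0\le s_k\le10$. As long as $\tau_k\ge9$ and $y^k>1/9$,
Step~2 accepts at once, because $1/q^2=8$. Step~3 gives
$t_{k+1}/\tau_k\in[0.99,1]$, and \eqref{scheme} gives $x^{k+1}=\lambda^k-y^k$,
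$\hat y^k=y^k-1/\tau_k$ and $\hat\lambda^k=1/\tau_k$. With $u_k=\tau_k\lambda^k$
we obtain
\[
y^k-y^{k+1}=d^{k+1}=\frac{3}{2\tau_k},\qquad
p^{k+1}=\frac{|u_k-3/2|}{\tau_k},\qquad
u_{k+1}=\frac{\tau_{k+1}}{\tau_k}\cdot\frac{3-u_k}{2}.
\]

We claim that for even $k$ we have $u_k\in[0.7,0.8]$ and Step~4 multiplies by
$\rho$. This holds for $k=0$, since $u_0=3/4$ and $p^1>0=p^0$. Suppose that it
holds for $k$. Then $\tau_{k+1}/\tau_k\in[1.32,4/3]$, so $u_{k+1}\in[1.45,1.55]$.
Hence $p^{k+2}\le0.05/\tau_{k+1}<p^{k+1}$ and $d^{k+2}<d^{k+1}$, and Step~4 does
not multiply at iteration $k+1$. It follows that
$\tau_{k+2}/\tau_{k+1}\in[0.99,1]$, $u_{k+2}\in[0.7,0.8]$ and
$p^{k+3}\ge0.7/\tau_{k+1}>11p^{k+2}$. This proves the claim for $k+2$.

Consequently $\tau_{2j+1}\ge\tau_{2j}\ge9\,(1.3)^j$, and
\[
y^k\ge2-\frac13\sum_{j\ge0}(1.3)^{-j}=\frac59.
\]
So the conditions $\tau_k\ge9$ and $y^k>1/9$ never fail. Both residuals tend to
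zero, yet $\tau_k\to\infty$ and the iterates stay away from the unique solution.
\end{example}

\begin{example}[The factor $\beta$ in $D_k$]
Suppose that Algorithm~1 is run with $D_k=\tau_krI-\beta B^TB$, as printed in the
listing in \cite{W}. This is our version with $(\tau_k,\tau_{\min},\varepsilon)$
replaced by $(\tau_k/\beta,\tau_{\min}/\beta,\beta\varepsilon)$.
Theorem~\ref{main} therefore covers it whenever $\beta\varepsilon<2-\sigma$, and
in particular whenever $\beta\le1$.

For larger $\beta$ it can fail even with constant $\tau_k$. We adapt the example
behind the threshold $3/4$ in \cite{HMY}. Let $X=\{0\}$, $Y=\R$, $f=g=0$,
$\beta=4$, $\sigma=1$, $\varepsilon=1/2$ and $\tau_0=\tau_{\min}=3$. Start from
$w^0=(0,1,-2)$ with $p^0=1$ and $d^0=8$. For $\tau_k=3$, Step~2 accepts and
\[
y^{k+1}=(\lambda^k-y^k)/3,\qquad\lambda^{k+1}=\lambda^k-4y^{k+1}.
\]
By induction $v^k=(-1)^k(1,-2)$, $p^k=1$, $d^k=8$ and $\tau_k=3$ for all $k$.
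\end{example}

\section{Conclusion}

The convergence of Wang's method follows from the single estimate \eqref{fejer},
which holds for all $\sigma\in(0,2)$ and $\varepsilon\in(0,2-\sigma)$ and does not
require $D_k$ to be positive semidefinite. The same proof applies to any rule
that keeps $\tau_k$ bounded and satisfies \eqref{rules}. The residual test in
Step~4 can violate the bound, and the cap of Corollary~\ref{cap} prevents this.

\end{document}
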